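\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\trho}{\tilde{\rho}}

\title{Higher-Order Elicitability of Return Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk measure that is not elicitable may still be computable from an elicitable vector, as Average Value-at-Risk is.
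We determine which law-invariant convex return risk measures can be recovered in this way up to a constant factor.
First, we prove that if such a risk measure is a function of a $k$-dimensional identifiable, or continuous and elicitable, functional, then it is within a factor $2k$ of an Orlicz premium.
No factor below $k$ is possible, and a similar bound holds under approximate recovery.
It follows that the natural domain of a convex risk measure of finite elicitation complexity is an Orlicz space.
Next, for every continuous concave distortion, we find the best relative accuracy attainable in dimension $k$ up to a universal constant, and its limit as $k\to\infty$ exactly.
The Wang transform can be elicited to any accuracy, and the proportional hazards transform within no finite factor.
Finally, we show that scores based on $m$ observations recover the Lorentz premium of type $(p,q)$ within a finite factor if and only if $q/p\in\{1,\dots,m\}$.
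\end{abstract}

\section{Introduction}

A functional is elicitable if it minimizes an expected score, so that competing forecasts can be ranked by their realized scores (\cite{O85}, \cite{G11}).
For a single risk measure this is a severe requirement.
Among convex monetary risk measures it leaves the shortfall risk measures, and among coherent ones the expectiles (\cite{W06}, \cite{BB15}, \cite{Z16}, \cite{DBBZ16}).
The usual remedy is to report several numbers.
Average Value-at-Risk is elicitable jointly with Value-at-Risk (\cite{FZ16}), and the least dimension of an elicitable vector from which a functional can be computed is called its elicitation complexity (\cite{LPS08}, \cite{FK21}).

Return risk measures (\cite{BLR18}) are monotone, positively homogeneous and normalized functionals of nonnegative losses.
They include the restrictions to such losses of all coherent risk measures and all normalized rearrangement-invariant norms.
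Ayg\"un, Bellini and Laeven \cite{ABL23} proved that a law-invariant convex, or geometrically convex, return risk measure with convex level sets is an Orlicz premium.
In \cite{ABL25} they replaced convexity by positivity and continuity conditions.

These theorems concern reports of dimension one.
Their conclusion fails in higher dimensions, as Average Value-at-Risk and sums of $p$-norms show.
One might therefore hope that long reports give access to every risk measure of interest, at least if some error is tolerated.
We show that, up to a constant factor, the only convex return risk measures they give are still the Orlicz premia.
We measure errors in relative terms, as is natural for positively homogeneous functionals.
We call a report \emph{regular} if it is identifiable, or if it has convex level sets and is continuous along mixtures.
Some restriction of this kind is unavoidable, because one real number can encode a whole distribution (\cite{FK21}).

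We obtain three results.
The first is Theorem~\ref{th:main}.
If a regular $k$-dimensional report determines a law-invariant convex return risk measure $\trho$ within a factor $D$, then there is a Young function $\Phi$ whose Orlicz premium satisfies
\[
D^{-1}H_\Phi\le\trho\le 2kD\,H_\Phi .
\]
No differentiability or equivariance is assumed, and the report only has to separate acceptable from clearly unacceptable positions.
The linear growth in $k$ is optimal.
Orlicz spaces are often chosen as model spaces for risk measures (\cite{CL09}, \cite{LS17}).
By Corollary~\ref{cor:domain}, finite elicitation complexity forces the natural domain to be one.

The second result, Theorem~\ref{th:dist}, solves the corresponding approximation problem for concave distortion premia, that is, spectral risk measures.
An explicit integral gives the best factor attainable in dimension $k$, up to a universal constant, and gives the limit as $k\to\infty$ exactly.
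For a distortion $g$ that behaves regularly at zero, this limit is
\[
\exp\left(\lim_{t\downarrow0}\Big(1-\frac{tg'(t)}{g(t)}\Big)\log\log\frac1t\right).
\]
It equals $1$ for the Wang transform and $+\infty$ for the proportional hazards transform, and every intermediate value occurs.

The third result, Theorem~\ref{th:multi}, concerns the other known way around non-elicitability, namely scores that use $m$ independent observations (\cite{CFMW17}).
Such scores do lead outside the Orlicz class.
Within the Lorentz scale $L^{p,q}$, however, they reach only the spaces with $q/p\in\{1,\dots,m\}$, whatever the dimension and the tolerated factor.

Earlier negative results on distortion risk measures (\cite{Z16}, \cite{KP16}, \cite{WZ15}) and lower bounds on elicitation complexity (\cite{FK21}, \cite{FFW21}, and recently \cite{J26}) concern exact recovery and do not exclude approximation.
We take from \cite{FK21} and \cite{FFW21} the observation that level sets contain affine sets of small codimension.
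We combine it with the classical sparsity of extreme points of moment sets (\cite{W88}).
Our use of the Borsuk--Ulam theorem resembles that in the theory of nonlinear widths (\cite{DHM89}).

In the theory of function spaces, the closest result is that of Montgomery-Smith and Semenov \cite{MS98}.
They characterize Orlicz spaces by two-sided bounds on the norm of a mixture in terms of the norms of its components.
Our hypothesis is of a different kind, and we construct $\Phi$ directly.
Lorentz \cite{L61} decided when a Lorentz space is an Orlicz space; see also \cite{M92} and, for risk measures, \cite{FW23}.
The finiteness of the index $\Lambda$ in Section~\ref{sec:dist} is a form of his criterion.
What is new there is that its numerical value is the exact limit of accuracy for elicitation.

Section~\ref{sec:rrm} introduces the setting and a decomposition of level sets.
Section~\ref{sec:orl} contains the characterization of Orlicz premia.
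Distortion premia are treated in Section~\ref{sec:dist}, and scores with several observations in Section~\ref{sec:multi}.
One construction is deferred to the Appendix.

\section{Return risk measures and regular reports}\label{sec:rrm}

We work on a nonatomic probability space $(\Omega,\mathcal F,P)$.
Let $\M$ be the set of compactly supported distributions on $[0,+\infty)$, and let $\bar F=1-F$.
We write $F_n\Rightarrow F$ for weak convergence with uniformly bounded supports.
A \emph{$j$-point distribution} is one supported on at most $j$ points.
Law-invariant functionals on $L^\infty_+$ are also regarded as functionals on $\M$.

\begin{definition}
A return risk measure is a monotone, positively homogeneous map $\trho\colon L^\infty_+\to[0,+\infty)$ with $\trho(1)=1$.
We denote by $\RR$ the class of law-invariant convex return risk measures with the Lebesgue property: $\trho(X_n)\to\trho(X)$ whenever $(X_n)$ is uniformly bounded and converges to $X$ in probability.
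The fundamental function of $\trho$ is $\phi(t)=\trho(1_A)$, where $P(A)=t$.
\end{definition}

The Lebesgue property excludes only a trivial case.
By subadditivity and monotonicity, $|\trho(X)-\trho(Y)|\le\trho(|X-Y|)$, so the property holds as soon as $\phi(0+)=0$.
Otherwise $\phi(0+)\|X\|_\infty\le\trho(X)\le\|X\|_\infty$, and $\|\cdot\|_\infty$ is the Luxemburg norm of the function $\infty\cdot1_{(1,+\infty)}$.

\begin{lemma}\label{lem:basic}
Let $\trho\in\RR$. Then:
\begin{enumerate}[label={\alph*)},itemsep=0pt]
\item $F_n\Rightarrow F$ implies $\trho(F_n)\to\trho(F)$;
\item $\trho(\E[X\mid\mathcal G])\le\trho(X)$ for every simple $X\ge0$ and every finite $\sigma$-algebra $\mathcal G$;
\item $\phi$ is continuous and nondecreasing, $\phi(t)/t$ is nonincreasing, and $\phi(t)\ge t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a), use the quantile coupling.
For b), write $X=f(U)$ on each atom of $\mathcal G$, with $f$ monotone and $U$ conditionally uniform on $[0,1)$.
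Replacing $U$ by $U+j/n$ modulo $1$, for $j=1,\dots,n$, gives $n$ copies of $X$ whose average is uniformly within $\|X\|_\infty/n$ of $\E[X\mid\mathcal G]$.
Now use convexity and let $n\to\infty$.
Applying b) to $1_A$ and $\mathcal G=\sigma(B)$ with $A\subseteq B$ gives $(s/t)\phi(t)\le\phi(s)$ for $s\le t$.
The rest of c) follows from a), monotonicity and $\phi(1)=1$.
\end{proof}

The largest probability with which a loss of size $y\ge0$ is acceptable is
\begin{equation}\label{eq:tau}
\tau(y):=\max\{t\in[0,1]\mid y\phi(t)\le1\}.
\end{equation}
Thus $\tau(y)=1$ for $y\le1$, while $\phi(\tau(y))=1/y$ and $0<\tau(y)\le1/y$ for $y>1$.

\begin{definition}
An Orlicz function is a continuous, nondecreasing and unbounded function $\Phi\colon[0,+\infty)\to[0,+\infty)$ that vanishes at $0$ and is strictly increasing where it is positive.
A Young function is a convex Orlicz function.
The associated Orlicz premium is
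\[
H_\Phi(X)=\inf\{s>0\mid\E[\Phi(X/s)]\le1\}.
\]
\end{definition}

We do not require $\Phi(1)=1$.
If $\Phi(b)=1$, then $bH_\Phi=H_{\Phi(b\,\cdot)}$ is normalized as in \cite{ABL23}.

Reports such as quantiles behave well only on restricted classes of distributions, so we allow the following domains.

\begin{definition}
A set $\PP\subseteq\M\setminus\{\delta_0\}$ is rich if it is convex and, for every $y\ge0$, there are $F_n\in\PP$ with $F_n\Rightarrow\delta_y$.
\end{definition}

The finitely supported distributions on $(0,+\infty)$ form a rich set.
So do the absolutely continuous distributions whose support is a compact subinterval of $(0,+\infty)$ containing $1$.
On the latter set, the pair $(V@R,AV@R)$ is elicitable and identifiable.
From now on $\PP$ is an arbitrary rich set.
For $G_1,\dots,G_n\in\PP$ and $w$ in the unit simplex $\Delta\subset\R^n$, we write $G_w=\sum_iw_iG_i$.

\begin{definition}
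A report of dimension $k$ is a map $T\colon\PP\to\R^k$. It is:
\begin{enumerate}[label={\alph*)},itemsep=0pt]
\item elicitable if, for some score $S$, the function $x\mapsto\int S(x,y)\diff F(y)$ has the unique minimizer $T(F)$ for every $F\in\PP$;
\item identifiable if for every $x\in T(\PP)$ there is $V_x\colon[0,+\infty)\to\R^k$ such that $T(F)=x\iff\int V_x\diff F=0$, for all $F\in\PP$;
\item mixture continuous if $w\mapsto T(G_w)$ is continuous on $\Delta$ for all $n$ and all $G_1,\dots,G_n\in\PP$;
\item regular if it is identifiable, or if it is mixture continuous and has convex level sets.
\end{enumerate}
All the integrals above are required to be finite.
For $D\ge1$, the report determines $\trho$ within the factor $D$ if $\trho(F)\le D\trho(G)$ whenever $F$ and $G$ lie in a common level set of $T$.
\end{definition}

The last condition says that $f\circ T\le\trho\le D\,f\circ T$ on $\PP$ for some function $f$.
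For $D=1$ it says that $\trho$ is a function of $T$.
Elicitable reports have convex level sets, so every mixture continuous elicitable report is regular.
Elicitation complexity is always understood here with respect to regular reports.

\begin{example}[Vectors of Orlicz premia]\label{ex:orl}
For $F\neq\delta_0$ and $x>0$, the quantity $\int\Phi(y/x)\diff F(y)-1$ is affine in $F$ and has the sign of $H_\Phi(F)-x$.
Hence $H_\Phi$ is identifiable and mixture continuous.
It is elicited by $S(x,y)=\int_1^x(1-\Phi(y/z))\diff z$, a variant of the scores in \cite{ABL23}.
Adding scores and stacking identification functions, we see that every finite vector of Orlicz premia has the same three properties.
\end{example}

\begin{lemma}\label{lem:sparse}
Let $T$ be a regular report of dimension $k$, let $G_1,\dots,G_n\in\PP$ and let $w\in\Delta$.
Then $w$ is a convex combination of $n$ points $u\in\Delta$, each of which has at most $k+1$ nonzero coordinates and satisfies $T(G_u)=T(G_w)$.
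\end{lemma}

\begin{proof}
Let $x=T(G_w)$ and $C=\{u\in\Delta\mid T(G_u)=x\}$.
Under either form of regularity, $C$ is compact and convex.
By the theorems of Minkowski and Carath\'eodory, it suffices to show that a point $u\in C$ with at least $k+2$ nonzero coordinates is not extreme in $C$.

There is a linear space $W$ of dimension $k+1$ such that $u+v\in\Delta$ for all small $v\in W$.
If $T$ is identifiable, the linear map $v\mapsto\sum_iv_i\int V_x\diff G_i\in\R^k$ vanishes at some small $v\in W\setminus\{0\}$, and then $u\pm v\in C$.
In the other case, apply the Borsuk--Ulam theorem on a small sphere in $W$.
It gives $v\ne0$ with $T(G_{u+v})=T(G_{u-v})$.
Since level sets are convex, this common value is $T(G_u)=x$, so again $u\pm v\in C$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\trho\in\RR$, let $T$ be a regular report of dimension $k$, and let $0<a\le b$.
Suppose that no level set of $T$ meets both $\{\trho\le a\}$ and $\{\trho>b\}$.
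Let $F\in\M$ have finite support.
\begin{enumerate}[label={\alph*)},itemsep=0pt]
\item If $\trho(F)<a$, then $F$ is a finite mixture of $(k+1)$-point distributions with $\trho\le b$.
\item If $\trho(F)>b$, then $F$ is a finite mixture of $(k+1)$-point distributions with $\trho\ge a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=\sum_{i=1}^nw_i\delta_{y_i}$ and choose $G_i^\nu\in\PP$ with $G_i^\nu\Rightarrow\delta_{y_i}$ as $\nu\to\infty$.
For each $\nu$, let $w=\sum_{j=1}^n\lambda_j^\nu u_j^\nu$ be the decomposition given by Lemma~\ref{lem:sparse}.
Along a subsequence, $\lambda_j^\nu\to\lambda_j$ and $u_j^\nu\to u_j$, where each $u_j$ has at most $k+1$ nonzero coordinates.
Put $F_j=\sum_iu_{j,i}\delta_{y_i}$.
Then $F=\sum_j\lambda_jF_j$, and Lemma~\ref{lem:basic} gives
\[
\trho(G_w^\nu)\to\trho(F),\qquad\trho(G^\nu_{u_j^\nu})\to\trho(F_j).
\]
In case a), eventually $\trho(G_w^\nu)\le a$, and hence $\trho(G^\nu_{u_j^\nu})\le b$.
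In case b), eventually $\trho(G_w^\nu)>b$, and hence $\trho(G^\nu_{u_j^\nu})>a$.
Both claims follow in the limit.
\end{proof}

\begin{remark}
Non-smooth convex scores with several minimizers are also covered.
Suppose that $S(\cdot,y)$ is convex on $\R^k$ and that, for each $F\in\PP$, the expected score is finite and attains its minimum.
Let the level set of $x$ consist of those $F$ for which $x$ is a minimizer.
If $x$ is a minimizer for $G_w$, the expected scores under the $G_i$ have subgradients $z_i$ at $x$ with $\sum_iw_iz_i=0$ (cf.\ \cite{FFW21}).
Then $x$ is a minimizer for every $G_u$ with $u$ in $C=\{u\in\Delta\mid\sum_iu_iz_i=0\}$, and the proof of Lemma~\ref{lem:sparse} applies to this $C$.
Lemma~\ref{lem:transfer}, Theorem~\ref{th:main} and the lower bounds in Theorem~\ref{th:dist} therefore hold for such scores too.
\end{remark}

\section{Characterization of Orlicz premia in any dimension}\label{sec:orl}

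\subsection{Convex return risk measures}

\begin{theorem}\label{th:main}
Let $\trho\in\RR$, let $T$ be a regular report of dimension $k$, and let $D\ge1$.
Suppose that no level set of $T$ meets both $\{\trho\le1\}$ and $\{\trho>D\}$; this holds in particular if $T$ determines $\trho$ within the factor $D$.
Then there is a Young function $\Phi$, depending only on $k$ and on the fundamental function of $\trho$, such that
\begin{equation}\label{eq:main}
D^{-1}H_\Phi(X)\le\trho(X)\le2kD\,H_\Phi(X),\qquad X\in L^\infty_+.
\end{equation}
\end{theorem}

\begin{proof}
With $\tau$ as in \eqref{eq:tau}, put $\Psi(y)=0$ for $y\le1$ and $\Psi(y)=1/(k\tau(y))$ for $y>1$.

\emph{Step 1.}
We claim that, if $X$ takes at most $k+1$ values, then
\begin{equation}\label{eq:step1}
\trho(X)\le1\implies\E[\Psi(X)]\le1\implies\trho(X)\le2k.
\end{equation}
Let $X$ take the values $y_i$ with probabilities $t_i>0$, and put $c_i=kt_i\Psi(y_i)$.
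If $\trho(X)\le1$, monotonicity gives $y_i\phi(t_i)\le1$, so $t_i\le\tau(y_i)$ and $c_i\le1$.
Moreover, the smallest value of $X$ is at most $1$, so the corresponding $c_i$ vanishes.
Hence $\sum_ic_i\le k$, which is the first implication.

For the second, note that $y_i\phi(t_i)\le\max(1,c_i)$.
Indeed, if $y_i\phi(t_i)>1$, then $y_i>1$ and $t_i>\tau(y_i)$, and Lemma~\ref{lem:basic} gives
\[
y_i\phi(t_i)\le y_it_i\frac{\phi(\tau(y_i))}{\tau(y_i)}=\frac{t_i}{\tau(y_i)}=c_i.
\]
If $\sum_ic_i\le k$, subadditivity now yields
\[
\trho(X)\le\sum_i\max(1,c_i)\le k+1+\sum_i(c_i-1)^+\le k+1+\Big(\sum_ic_i-1\Big)^+\le2k.
\]

\emph{Step 2.}
We claim that, for every simple $X\ge0$,
\begin{equation}\label{eq:step2}
\trho(X)<1\implies\E[\Psi(X/D)]\le1,\qquad\E[\Psi(X)]\le1\implies\trho(X)\le2kD.
\end{equation}
We use Lemma~\ref{lem:transfer} with $a=1$ and $b=D$.
If $\trho(X)<1$, the law of $X/D$ is a mixture of $(k+1)$-point distributions with $\trho\le1$.
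Averaging \eqref{eq:step1} over the components gives the first claim.
If $\trho(X)>2kD$, choose $c>2k$ with $\trho(X/c)>D$ and apply the lemma to $X/c$.
The law of $X$ is then a mixture of $(k+1)$-point distributions with $\trho\ge c>2k$.
By \eqref{eq:step1}, the integral of $\Psi$ exceeds $1$ under each of them.
Hence $\E[\Psi(X)]>1$.

\emph{Step 3.}
Define
\[
\Phi(y)=\inf\{\E[\Psi(Z)]\mid Z\ge0\text{ simple},\ \E[Z]=y\}.
\]
Mixing distributions shows that $\Phi$ is convex, and clearly $0\le\Phi\le\Psi$.
Since $\Psi(y)\ge(y-1)^+/k$, Jensen's inequality gives $\Phi(y)\ge(y-1)^+/k$.
Thus $\Phi$ is a Young function.
From $\Phi\le\Psi$ and \eqref{eq:step2} we get $H_\Phi\le D\trho$ on simple random variables.

Conversely, let $X$ be simple and $s>H_\Phi(X)$, so that $\E[\Phi(X/s)]<1$.
Splitting each value of $X/s$ as in the definition of $\Phi$, we find a simple $Z\ge0$ with $\E[Z\mid X]=X/s$ and $\E[\Psi(Z)]\le1$.
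By Lemma~\ref{lem:basic} and \eqref{eq:step2}, $\trho(X/s)\le\trho(Z)\le2kD$.
This proves \eqref{eq:main} for simple $X$.
Both $\trho$ and $H_\Phi$ are continuous in the supremum norm, so \eqref{eq:main} holds on $L^\infty_+$.
\end{proof}

Two functionals are \emph{equivalent} if each is bounded by a multiple of the other.
Together with Example~\ref{ex:orl}, the theorem gives the following characterization.

\begin{corollary}\label{cor:equiv}
For $\trho\in\RR$, the following are equivalent:
\begin{enumerate}[label={\alph*)},itemsep=0pt]
\item some regular report of finite dimension determines $\trho$ within a finite factor;
\item some regular elicitable report of dimension one does so;
\item $\trho$ is equivalent to a convex Orlicz premium.
\end{enumerate}
\end{corollary}

Since $\Phi$ depends only on $k$ and $\phi$, the premia of digital claims control all other premia.
If two members of $\RR$ have elicitation complexity at most $k$ and agree on indicators, then each is at most $2k$ times the other.
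For instance, if $\trho$ has complexity at most $k$ and $\phi(t)=t^{1/p}$, then $\|X\|_p/(2k)\le\trho(X)\le2k\|X\|_p$.

For $k=D=1$, the result of \cite{ABL23} gives the factor $1$ in place of our factor $2$.
We do not know the best factor for general $k$, but for $D=1$ it lies between $k$ and $2k$.

\begin{proposition}\label{prop:sharp}
Let $k\ge1$ and $C<k$.
There is $\trho\in\RR$ that is a function of $k$ moments and for which $aH_\Phi\le\trho\le CaH_\Phi$ fails for every Orlicz function $\Phi$ and every $a>0$.
\end{proposition}

\begin{proof}
Let $n\ge k$ and $B>1$.
Put $c_i=B^{2i(k+1)-i^2}$, $N(X)=\sum_{i=1}^kc_i\|X\|_{n/i}$ and $\trho=N/N(1)$.
For $j=1,\dots,k$, let $X_j$ equal $B^{-j^2}$ with probability $B^{-2n(k+1-j)}$ and $0$ otherwise.
Then $c_i\|X_j\|_{n/i}=B^{-(i-j)^2}$, so $N(X_j)\le1+k/B$.

Let the law of $X$ be the average of the laws of the $X_j$.
Then $c_i\|X\|_{n/i}\ge k^{-i/n}c_i\|X_i\|_{n/i}=k^{-i/n}$, so $N(X)\ge k^{1-k/n}$.
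On the other hand, every Orlicz premium satisfies $H_\Phi(X)\le\max_jH_\Phi(X_j)$.
The inequalities in the statement would thus imply $k^{1-k/n}\le C(1+k/B)$, which is false for large $n$ and $B$.
\end{proof}

\subsection{Monetary and geometrically convex risk measures}

Theorem~\ref{th:main} uses a single acceptance set, so it also applies to risk measures that are not homogeneous.
The natural domain of a convex monetary risk measure $\rho\colon L^\infty\to\R$ with $\rho(0)=0$ is
\[
L^\rho=\Big\{Z\in L^0\;\Big|\;\sup_n\rho\big((|Z|\wedge n)/s\big)<+\infty\text{ for some }s>0\Big\}.
\]

\begin{corollary}\label{cor:domain}
Let $\rho$ be a law-invariant convex monetary risk measure with $\rho(0)=0$ and the Lebesgue property.
Suppose that, on $\PP$, it is a function of a regular report of dimension $k$.
Then there is a Young function $\Phi$ such that
\begin{equation}\label{eq:monetary}
\rho(Z)\le1\implies\E[\Phi(Z)]\le1\implies\rho(Z/(2k))\le1,\qquad Z\in L^\infty_+.
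\end{equation}
In particular, $L^\rho$ is the Orlicz space $L^\Phi$.
\end{corollary}

\begin{proof}
The gauge $\pi(Z)=\inf\{s>0\mid\rho(Z/s)\le1\}$ is a law-invariant convex return risk measure, and $\pi(Z)\le1$ if and only if $\rho(Z)\le1$.
If $P(A_n)\to0$, then $\rho(1_{A_n}/s)\to0$ for every $s>0$, so $\pi(1_{A_n})\to0$.
Hence $\pi\in\RR$, and Theorem~\ref{th:main} with $D=1$ gives \eqref{eq:monetary}.
By convexity, a finite supremum in the definition of $L^\rho$ can be made at most $1$ by increasing $s$.
The equality $L^\rho=L^\Phi$ now follows from \eqref{eq:monetary} and monotone convergence.
\end{proof}

\begin{remark}
Geometrically convex return risk measures correspond to convex monetary ones through $\trho(X)=\exp\rho(\log X)$; see \cite{ABL23}.
For $\rho$ as in Corollary~\ref{cor:domain} and bounded $X\ge1$, we obtain
\[
\trho(X)\le e\implies\E[\Phi(\log X)]\le1\implies\trho(X^{1/(2k)})\le e.
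\]
Thus an exponent takes the place of the factor in \eqref{eq:main}.
Equivalence to an Orlicz premium can fail in this larger class, as $\exp AV@R(\log X)$ shows.
Indeed, the $AV@R$ of a mixture may exceed that of each component, and taking powers of $X$ makes the resulting ratio arbitrarily large.
\end{remark}

\section{Optimal accuracy for distortion premia}\label{sec:dist}

\subsection{Matching upper and lower bounds}

Let $g\colon[0,1]\to[0,1]$ be continuous and concave, with $g(0)=0$ and $g(1)=1$.
Such a function is nondecreasing, and we denote its right derivative by $g'$.
The distortion premium (\cite{W96})
\[
\rho_g(F)=\int_0^\infty g(\bar F(y))\diff y
\]
belongs to $\RR$, dominates the mean, and has fundamental function $g$.
With $\tau$ as in \eqref{eq:tau}, put $h(y)=g(\tau(y))/\tau(y)$.
The function $h$ is finite, nondecreasing and at least $1$.
Since $g(u)/u$ is nonincreasing,
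\begin{equation}\label{eq:h}
g(u)\ge uh(y)\ \text{ if }yg(u)\le1,\qquad g(u)\le uh(y)\ \text{ if }yg(u)>1.
\end{equation}
For $D\ge1$, define
\[
r_D(y)=\max_{0\le u\le1}\Big\{\frac{g(u)}D-uh(y)\Big\},\qquad R(D)=\int_0^\infty r_D(y)\diff y.
\]
By \eqref{eq:h} and the definition of $r_D$,
\begin{equation}\label{eq:r}
0\le r_D(y)\le\min(1,1/y),\qquad g(u)\le D\big(uh(y)+r_D(y)\big).
\end{equation}
Finally, with $\inf\emptyset=+\infty$, let
\[
\Lambda_k(g)=\inf\{D\ge1\mid R(D)\le k\},\qquad\Lambda(g)=\inf\{D\ge1\mid R(D)<+\infty\}.
\]

\begin{definition}
The optimal accuracy $D_k(g)$ is the infimum of all $D\ge1$ such that some regular report of dimension $k$ determines $\rho_g$ within the factor $D$.
\end{definition}

Since coordinates may be repeated, $D_k(g)$ is nonincreasing in $k$.

\begin{theorem}\label{th:dist}
For every $g$ as above and every $k\ge1$,
\[
\Lambda_k(g)\le D_k(g)\le30\,\Lambda_k(g),\qquad\text{and}\qquad\lim_{k\to\infty}D_k(g)=\Lambda(g).
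\]
Both statements remain true if the reports are required to be elicitable, or even to be vectors of Orlicz premia.
\end{theorem}

The upper bound for fixed $k$ rests on the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:blocks}
If $D\ge1$ and $R(D)\le k$, then there are Orlicz functions $\Theta_1,\dots,\Theta_n$, with $n\le k$, such that
\[
\frac15\sum_{i=1}^nH_{\Theta_i}\le\rho_g\le6D\sum_{i=1}^nH_{\Theta_i}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:dist}]
The inequality $D_k(g)\le30\Lambda_k(g)$ follows from Lemma~\ref{lem:blocks} and Example~\ref{ex:orl}.

\emph{The lower bound.}
Every $(k+1)$-point distribution $G$ satisfies
\begin{equation}\label{eq:sparse-dist}
\rho_g(G)\le\int_0^\infty\bar G(y)h(y)\diff y+k.
\end{equation}
To see this, consider $g(\bar G)-\bar Gh$.
It is nonpositive where $\bar G\in\{0,1\}$.
The rest of the half-line consists of at most $k$ intervals, on each of which $\bar G$ equals a constant $u>0$.
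On such an interval the difference is at most $g(u)$, and by \eqref{eq:h} it is nonpositive for $y>1/g(u)$.
Each interval thus contributes at most $1$ to its integral.

Suppose that a regular report of dimension $k$ determines $\rho_g$ within the factor $D$.
Let $F$ have finite support and let $0<b<\rho_g(F)$.
By Lemma~\ref{lem:transfer} with $a=b/D$, the distribution $F$ is a mixture of $(k+1)$-point distributions with $\rho_g\ge b/D$.
Averaging \eqref{eq:sparse-dist} and letting $b\uparrow\rho_g(F)$, we obtain
\begin{equation}\label{eq:necessary}
\int_0^\infty\Big(\frac{g(\bar F(y))}D-\bar F(y)h(y)\Big)\diff y\le k.
\end{equation}
By dominated convergence, this extends to all $F\in\M$.
The maximum defining $r_D(y)$ is attained at the Lebesgue measure $u(y)$ of $\{t\in(0,1)\mid g'(t)>Dh(y)\}$.
The function $u$ is nonincreasing, so $u1_{[0,n)}$ agrees almost everywhere with the survival function of some $F\in\M$.
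For this $F$, \eqref{eq:necessary} reads $\int_0^nr_D\le k$.
Hence $R(D)\le k$, and $D_k(g)\ge\Lambda_k(g)\ge\Lambda(g)$.

\emph{The limit.}
Let $R(D)<+\infty$.
It remains to find vectors of Orlicz premia that determine $\rho_g$ within factors arbitrarily close to $D$.
Fix $b>0$ and integers $n\ge2$ and $J\ge2n/b$.
Put $\delta=b/n$ and $\eta=2/(J\delta)\le1$.
Consider the Young functions
\[
\Theta_*(y)=\int_0^yh(z)1_{\{z>b\}}\diff z,\qquad\Theta_i(y)=(y-i\delta)^+,\quad i=0,\dots,n.
\]
Let $T$ consist of the premia $H_{J\Theta/j}$, where $\Theta$ runs through these functions and $j=1,\dots,J$.

Suppose that $T(F)=T(G)$, with $F,G\in\M\setminus\{\delta_0\}$.
By homogeneity, we may assume $\rho_g(G)=1$.
Then $yg(\bar G(y))\le1$ for all $y$, so \eqref{eq:h} gives
\begin{equation}\label{eq:tailG}
\int\Theta_*\diff G=\int_b^\infty\bar Gh\le\int_b^\infty g(\bar G)\le1.
\end{equation}
Also $\int\Theta_i\diff G\le\rho_g(G)=1$.
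Since $\int\Theta\diff F\le j/J$ is equivalent to $H_{J\Theta/j}(F)\le1$, and likewise for $G$, each of our functions satisfies
\begin{equation}\label{eq:close}
\Big|\int\Theta\diff F-\int\Theta\diff G\Big|\le\frac1J.
\end{equation}
From \eqref{eq:r}, \eqref{eq:tailG} and \eqref{eq:close} we get
\[
\int_b^\infty g(\bar F)\le D\int_b^\infty g(\bar G)+\frac DJ+D\int_b^\infty r_D.
\]
Applying \eqref{eq:close} to $\Theta_i$ and $\Theta_{i+1}$ shows that the averages of $\bar F$ and $\bar G$ over $[i\delta,(i+1)\delta]$ differ by at most $\eta$.
Hence $\bar F((i+1)\delta)\le\bar G(i\delta)+\eta$, and so $\bar F(y)\le\bar G(y-2\delta)+\eta$ for $2\delta\le y\le b$.
As $g$ is nondecreasing and subadditive,
\[
\int_0^bg(\bar F)\le\int_0^bg(\bar G)+2\delta+bg(\eta).
\]
Adding the two estimates gives
\[
\rho_g(F)\le D+D\int_b^\infty r_D+2\delta+bg(\eta)+\frac DJ.
\]
The right-hand side is arbitrarily close to $D$ if we choose first $b$, then $n$, and then $J$ large.
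\end{proof}

\subsection{An iterated logarithm criterion and examples}

\begin{corollary}\label{cor:lil}
Suppose that $\liminf_{t\downarrow0}tg'(t)/g(t)>0$ and that
\[
\lambda=\lim_{t\downarrow0}\Big(1-\frac{tg'(t)}{g(t)}\Big)\log\log\frac1t
\]
exists in $[0,+\infty]$.
Then $\lim_{k\to\infty}D_k(g)=e^\lambda$.
\end{corollary}

\begin{proof}
The function $\ell(x)=x+\log g(e^{-x})$ is Lipschitz, with $\ell'(x)=1-tg'(t)/g(t)$ at $t=e^{-x}$ for almost every $x$.
For large $x$, substitute $y=1/g(e^{-x})=e^{x-\ell(x)}$.
Then $\tau(y)=e^{-x}$ and $h(y)=e^{\ell(x)}$.
Moreover, $\mathrm dy/y=(1-\ell'(x))\,\mathrm dx$, and the factor $1-\ell'(x)$ is bounded and bounded away from zero.
By \eqref{eq:h}, only $u\le\tau(y)$ matters in the definition of $r_D(y)$.
Writing $u=e^{-x-s}$, we find
\[
yr_D(y)=\psi(x):=\sup_{s\ge0}e^{-s}\Big(\frac{e^{\ell(x+s)-\ell(x)}}D-1\Big)^+.
\]
Thus $R(D)<+\infty$ if and only if $\psi$ is integrable at infinity.

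Let $\lambda<\mu<\log D$.
For large $x$ and all $s\ge0$, we have $\ell(x+s)-\ell(x)\le\mu s/\log x$.
The expression in the supremum is then at most $D^{-1}e^{-s(1-\mu/\log x)}$, and it vanishes unless $s\ge\mu^{-1}\log D\log x$.
Hence $\psi(x)\le x^{-(\log D)/\mu}$, which is integrable.

Let instead $\log D<\mu<\lambda$.
For $s=\log x$ and large $x$, we have $\ell(x+s)-\ell(x)\ge\mu$.
Hence $\psi(x)\ge(e^\mu/D-1)/x$, which is not integrable.
Therefore $\Lambda(g)=e^\lambda$, and Theorem~\ref{th:dist} applies.
\end{proof}

\begin{example}[Wang transform]
Let $g(t)=\mathcal N(\mathcal N^{-1}(t)+\theta)$, where $\theta>0$ and $\mathcal N$ is the standard normal distribution function (\cite{W00}).
At $t=\mathcal N(-z)$, the quantity $tg'(t)/g(t)$ is the ratio of the normal hazard rates at $z-\theta$ and at $z$, which is $1-O(1/z)$.
Since $\log\log(1/t)\sim2\log z$, we have $\lambda=0$.
For every $\varepsilon>0$, a finite elicitable vector therefore determines this premium within the factor $1+\varepsilon$, for all bounded nonnegative losses at once.
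\end{example}

\begin{example}[A finite barrier]
Let $0<\lambda<+\infty$.
The function
\[
t\exp\Big(\frac{\lambda\log(1/t)}{\log\log(1/t)}\Big)
\]
is increasing and concave near $0$.
Continue it along a tangent and normalize it to obtain $g$.
Then $D_k(g)\to e^\lambda$.
Every factor above $e^\lambda$ is attainable by an elicitable report, and no regular report of any finite dimension attains a smaller factor than $e^\lambda$.
\end{example}

\begin{example}[Proportional hazards]
For $g(t)=t^\alpha$ with $0<\alpha<1$, we have $\lambda=+\infty$.
No regular report determines this premium within any finite factor.

To see how fast the accuracy deteriorates, truncate at tail probability $1/n$, with $n\ge2$, by taking $g_n(t)=\min(t^\alpha,n^{1-\alpha}t)$.
Then $h(y)=y^{1/\alpha-1}$ on $[1,n^\alpha]$, and $r_D(y)=0$ for $y\ge n^\alpha$.
With $\kappa=(\alpha/D)^{1/(1-\alpha)}$, direct maximization gives $r_D(y)\le\kappa(1/\alpha-1)\min(1,1/y)$, with equality for $1\le y\le(n\kappa)^\alpha$.
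Hence
\[
(1-\alpha)\kappa\log n-1\le R(D)\le\kappa(1/\alpha-1)(1+\alpha\log n).
\]
By Theorem~\ref{th:dist}, up to constants depending only on $\alpha$,
\[
D_k(g_n)\asymp\max\Big\{1,\Big(\frac{\log n}k\Big)^{1-\alpha}\Big\}.
\]
A bounded error thus requires a report of dimension at least of order $\log n$, and this order suffices.
\end{example}

\section{Scores with several observations}\label{sec:multi}

A report $T$ is \emph{elicitable from $m$ observations} if there is a score $S(x,y_1,\dots,y_m)$ such that, for every $F\in\PP$, the function $x\mapsto\int S(x,\cdot)\diff F^{\otimes m}$ is finite and has the unique minimizer $T(F)$ (\cite{CFMW17}).
The level sets of such a report need not be convex, so Lemma~\ref{lem:sparse} no longer applies.
For $p,q\in[1,+\infty)$, consider the Lorentz premium
\[
\|F\|_{p,q}=\Big(\int_0^\infty\bar F(y)^{q/p}\diff(y^q)\Big)^{1/q}.
\]
This return risk measure is the $p$-norm if $q=p$, and the proportional hazards premium with $\alpha=1/p$ if $q=1$.

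\begin{theorem}\label{th:multi}
For $m\ge1$, the following are equivalent:
\begin{enumerate}[label={\alph*)},itemsep=0pt]
\item some mixture continuous report of finite dimension is elicitable from $m$ observations and determines $\|\cdot\|_{p,q}$ within a finite factor;
\item $q/p\in\{1,\dots,m\}$;
\item $\|\cdot\|_{p,q}$ is itself elicitable from $m$ observations.
\end{enumerate}
\end{theorem}

We need an extension of the Borsuk--Ulam theorem.
Let $\Gamma$ be a finite power of the group $\{-1,1\}$.
Its $L$-fold join $\Gamma^{*L}$ is the compact space of formal convex combinations $z=\theta_1\gamma_1\oplus\dots\oplus\theta_L\gamma_L$, where $\gamma_l\in\Gamma$ is disregarded if $\theta_l=0$.
An element of $\Gamma$ acts by multiplying all the $\gamma_l$.
The theorem of \"Ozaydin and Volovikov (\cite{Oz87}, \cite{V96}) states that, \emph{if $L>d(|\Gamma|-1)$, every continuous map $\Gamma^{*L}\to\R^d$ is constant on some orbit.}

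We also need the following version of Prouhet's classical parity construction.

\begin{lemma}\label{lem:parity}
Let $\beta>0$ with $\beta\notin\{1,\dots,m\}$, and let $C>0$.
There are a group $\Gamma$ as above and functions $\xi,\xi'\colon\Gamma\to(0,+\infty)$ such that $\sum_\gamma\xi(\gamma)^\beta>C\sum_\gamma\xi'(\gamma)^\beta$ and
\begin{equation}\label{eq:deck}
\sum_{\gamma\in\Gamma}\prod_{i=1}^j\xi(\gamma\sigma_i)=\sum_{\gamma\in\Gamma}\prod_{i=1}^j\xi'(\gamma\sigma_i)\qquad\text{for all }j\le m\text{ and }\sigma_1,\dots,\sigma_j\in\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
On $\{-1,1\}^m$, define $\xi_\pm(s)=m+2+s_1+\dots+s_m\pm s_1\cdots s_m\ge1$.
Expand the products in \eqref{eq:deck} for $\xi_\pm$.
A term depends on the sign only if it uses the last summand an odd number of times.
Such a term sums to zero over the group unless it also uses each of $s_1,\dots,s_m$, which would require $m+1$ factors.
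So $\xi_+$ and $\xi_-$ satisfy \eqref{eq:deck}.
Moreover,
\[
\sum_s\xi_+(s)^\beta-\sum_s\xi_-(s)^\beta=\sum_{s_0,\dots,s_m=\pm1}s_0\cdots s_m\,(m+2+s_0+\dots+s_m)^\beta
\]
is a finite difference of order $m+1$ of $t\mapsto t^\beta$.
It equals $2^{m+1}\beta(\beta-1)\cdots(\beta-m)\zeta^{\beta-m-1}$ for some $\zeta\ge1$, and so is nonzero.
Tensor powers preserve \eqref{eq:deck} and raise the ratio of the two sums to the corresponding power.
High tensor powers of $\xi_+$ and $\xi_-$, in the appropriate order, are therefore as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
Put $\beta=q/p$.
Under b), $\|F\|_{p,q}^q=\E[\min(Y_1,\dots,Y_\beta)^q]$ for independent $Y_i\sim F$.
The score $(x^q-\min(y_1,\dots,y_\beta)^q)^2$, with $x>0$, then gives c).
Since $\|\cdot\|_{p,q}$ is mixture continuous, c) implies a).

Suppose that a) holds with a report $T$ of dimension $k$, a score $S$ and a factor $D$, and that b) fails.
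Apply Lemma~\ref{lem:parity} with $C=D^q$.
Let $L=2k(|\Gamma|-1)+1$ and $n=L|\Gamma|$.
For $z=\theta_1\gamma_1\oplus\dots\oplus\theta_L\gamma_L$, define vectors in $\R_+^n$ by
\[
w(z)=\big(\theta_l\xi(\gamma_l\sigma)\big)_{l\le L,\,\sigma\in\Gamma},\qquad w'(z)=\big(\theta_l\xi'(\gamma_l\sigma)\big)_{l\le L,\,\sigma\in\Gamma}.
\]
Both maps are continuous and take values in a compact set $K\subset\R^n_+\setminus\{0\}$.
For every $z$,
\begin{equation}\label{eq:ratio}
\frac{\sum_iw_i(z)^\beta}{\sum_iw_i'(z)^\beta}=\frac{\sum_\gamma\xi(\gamma)^\beta}{\sum_\gamma\xi'(\gamma)^\beta}>D^q.
\end{equation}
By \eqref{eq:deck}, every polynomial $Q$ of degree at most $m$ on $\R^n$ satisfies
\begin{equation}\label{eq:poly}
\sum_{\gamma\in\Gamma}Q(w(\gamma z))=\sum_{\gamma\in\Gamma}Q(w'(\gamma z)).
\end{equation}

For large $B$ and all $v\in K$, the measure $F_v=\delta_0+\sum_{i=1}^nv_iB^{-ip}(\delta_{B^i}-\delta_0)$ is a distribution.
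Its survival function on the step ending at $B^i$ is $B^{-ip}(v_i+O(B^{-p}))$.
Hence $\|F_v\|_{p,q}^q\to\sum_iv_i^\beta$ uniformly on $K$ as $B\to\infty$.
By \eqref{eq:ratio}, we can fix $B$ such that
\begin{equation}\label{eq:gap}
\|F_{w(z)}\|_{p,q}>D\,\|F_{w'(z)}\|_{p,q}\qquad\text{for all }z\in\Gamma^{*L}.
\end{equation}
The Lorentz premium is continuous for $\Rightarrow$, and $\Gamma^{*L}$ is compact.
So \eqref{eq:gap} persists when we replace the $n+1$ point masses by sufficiently close members of $\PP$.
After this replacement, $F_v\in\PP$ for $v\in K$, and $F_v$ is still affine in $v$.

The continuous map $z\mapsto(T(F_{w(z)}),T(F_{w'(z)}))\in\R^{2k}$ takes a constant value $(x,x')$ on the orbit of some $z$.
By \eqref{eq:gap}, $x\ne x'$.
The function
\[
Q(v)=\int\big(S(x',\cdot)-S(x,\cdot)\big)\diff F_v^{\otimes m}
\]
is a polynomial of degree at most $m$.
Its coefficients are finite, because the scores are integrable under the $m$-fold product of the average of the $n+1$ chosen distributions.
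Since minimizers are unique, $Q(w(\gamma z))>0>Q(w'(\gamma z))$ for all $\gamma\in\Gamma$.
This contradicts \eqref{eq:poly}.
\end{proof}

In particular, no number of observations allows a mixture continuous elicitable report to determine the proportional hazards premium with $\alpha<1$ within a finite factor.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Put $a_0=1$.
Given $a_{i-1}$, set $a_i=+\infty$ and stop if $\int_{a_{i-1}}^\infty r_D\le1$.
Otherwise choose $a_i$ with $\int_{a_{i-1}}^{a_i}r_D=1$.
Since $R(D)\le k$, the construction ends with $a_n=+\infty$ for some $n\le k$.
Since $r_D(y)\le1/y$, we have $a_i\ge2a_{i-1}$.

Let $F\in\M\setminus\{\delta_0\}$ have mean $\mu$, and put $s(y)=g(\bar F(y))$.
For $0<v\le1$, let $Q(v)=\inf\{y\ge0\mid s(y)\le v\}$, so that $Q(v)\le y$ if and only if $s(y)\le v$.
With $1/\infty=0$, define
\begin{equation}\label{eq:Ni}
N_i=\int_{1/a_i}^{1/a_{i-1}}Q(v)\diff v=\int_0^\infty\Big(\min\Big(s(y),\frac1{a_{i-1}}\Big)-\frac1{a_i}\Big)^+\diff y
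\end{equation}
for $i\le n$, and put $N_{n+1}=0$.
Then $\sum_iN_i=\rho_g(F)$.

Fix $i\le n$ and write $a=a_{i-1}$ and $b=a_i$.
Let
\[
\theta(y)=h(\min(y,b))1_{(a,5b)}(y),\qquad\Theta_i(y)=\frac14\Big(\frac yk+\int_0^y\theta(z)\diff z\Big).
\]
Then $\Theta_i$ is an Orlicz function that does not depend on $F$, and $4\int\Theta_i\diff F=\mu/k+\int\theta\bar F$.
We claim that
\begin{equation}\label{eq:claim}
N_i\le6D\,H_{\Theta_i}(F),\qquad H_{\Theta_i}(F)\le2(N_i+N_{i+1})+\frac\mu k.
\end{equation}
Summing over $i$ and using $\mu\le\rho_g(F)$ then proves the lemma.
All terms in \eqref{eq:claim} are positively homogeneous, so we may rescale the loss.

For the first inequality, assume $H_{\Theta_i}(F)=1$, so that $\int\theta\bar F\le4$.
If $b<+\infty$, then $s(5b)\le1/b$.
Otherwise \eqref{eq:h} would give $\bar Fh(b)\ge s>1/b$ on $(b,5b)$, and hence $\int\theta\bar F>4$.
The integrand on the right of \eqref{eq:Ni} therefore vanishes beyond $5b$.
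On $(b,5b)$ it is at most $\bar Fh(b)$, by \eqref{eq:h}.
On $(a,b)$ it is at most $D(\bar Fh+r_D)$, by \eqref{eq:r}.
On $(0,a)$ it is at most $1/a$.
Consequently, whether or not $b$ is finite,
\[
N_i\le1+D\int\theta\bar F+D\int_a^br_D\le1+5D\le6D.
\]

For the second inequality, assume that its right-hand side equals $1$.
Then $\mu/k\le1$ and $\int_{1/(2b)}^{1/a}Q\le N_i+N_{i+1}\le1/2$.
For finite $y\in[a,b]$,
\[
\frac{Q(1/y)}{2y}\le\int_{1/(2y)}^{1/y}Q(v)\diff v\le\frac12,
\]
and so $s(y)\le1/y$.
By monotonicity, $\min(y,b)\,s(y)\le1$ for all $y\ge a$.
It follows from \eqref{eq:h} that $\theta\bar F\le s\le1/a$ on $(a,5b)$.
Hence
\[
\int\theta\bar F\le\int_0^{5b}\min(s(y),1/a)\diff y=\int_0^{1/a}\min(Q(v),5b)\diff v\le\frac52+\frac12.
\]
Here we have split the last integral at $1/(2b)$; the first part is absent if $b=+\infty$.
Thus $\int\Theta_i\diff F\le1$, that is, $H_{\Theta_i}(F)\le1$.
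\end{proof}

\end{document}
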